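# Solving for Equilibria in Sequential Auctions with One Private Bit Is EXP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that approximating a perfect Bayesian equilibrium of a sequential first-price auction is EXP-hard when the seller announces only who wins each item. This holds with two bidders and private values, when one bidder has two types, the other has one, and the permitted error is a constant fraction of the largest value. Unconditionally, then, no deterministic polynomial-time algorithm solves such auctions.

The proof is a chain of transformations that nearly preserve the value of a zero-sum game. It starts from any extensive-form game run by a polynomial-size referee with private memory and private channels. It ends with a game that has bounded payoffs, polynomially many public states, and one payoff-relevant hidden bit, which never changes. Approximating the value of these one-bit games within a constant is EXP-complete. If the winning bid is also announced, their value can be approximated in polynomial time.

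## 1 Introduction

Goods are often sold one after another to bidders who are unsure of each other's values. These sales are extensive-form games whose trees grow exponentially with the number of rounds. Greenwald, Li, and Sodomka [13, 14] search for their equilibria by reducing each bidder's problem to a belief-state Markov decision process and iterating best responses. They observe that the theory of such auctions with multi-unit demand had stopped at two rounds. They also prove that learning a best response can take exponentially many samples.

Their lower bound concerns an unknown tree with one rewarding path. It leaves open whether long auctions are hard when everything about them is known and small. Suppose that values are private, that there are few types, and that a small public state summarizes past sales. A belief about types is then a point in a low-dimensional simplex, and one might hope that some dynamic program over beliefs runs in time polynomial in the horizon.

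In this paper, we show that no algorithm does, even if the only private value information is one bit. It is EXP-hard to compute even the distribution of the first bid in an approximate equilibrium (Theorem 2). Behind this is a general result: one-bit games with bounded payoffs can reproduce the value of any zero-sum game run by a polynomial-size referee (Theorem 1).

The source of the difficulty is that bids are sealed. What a bidder infers from a win or a loss depends on her own bid, so her rival does not know what she believes. Suitable payoffs make it costly for her to misstate that belief later. Her past bids then act as new private information that can be verified. We show that one verifiable secret can be grown into polynomially many without increasing the payoffs.

Section 2 defines our models and removes the referee's private memory. Section 3 reduces the private information to one bit and the payoffs to a constant range. Section 4 turns the resulting games into auctions, and Section 5 treats announced prices. Section 6 discusses related work, and Section 7 concludes. The longer proofs are in the appendices.

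## 2 From Refereed Games to Dealt Games to Contest Games

### 2.1 Game Models

Until Section 4, games are finite, zero-sum, and of perfect recall. Player 1 (he) maximizes and player 2 (she) minimizes. We write $\operatorname{val}(G)$ for the value of $G$. Accuracy parameters $\eta$ lie in $(0,1)$.

**Definition 1 (Refereed game).** A *refereed game* consists of a Boolean circuit and a number of rounds, written in unary. In each round, each player privately submits a bit. The circuit maps these bits, fresh random bits, and a hidden memory to a new memory and one private reply bit per player. The memory starts at zero, and its first bit at the end is the payoff.

We use the theorem of Feige and Kilian [8]: *for every language in EXP, there is a polynomial-time map from inputs to refereed games whose value is at least $2/3$ on members and at most $1/3$ on non-members.*

**Definition 2 (Dealt game).** In a *dealt game*, nature draws independent pairs $(u_t,v_t)$, for $t=1,\dots,T$, from the distribution
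$$D(0,0)=\tfrac12,\qquad D(1,0)=D(0,1)=\tfrac14 .$$
Player 1 sees $u$ and player 2 sees $v$. They then hold a *conversation*, announcing bits publicly on a fixed schedule. A circuit computes a payoff in $\{0,1\}$ from $u$, $v$, and the conversation.

**Definition 3 (Contest game).** In a *contest game*, each player $i$ privately learns a *type* $k_i$, an independent uniform string of $\ell_i\ge0$ bits. There are $H$ rounds, and round $t$ produces a public sign $y_t\in\{\pm1\}$. Each round has one of the following formats, fixed in advance:

- In a *move*, a designated player chooses $y_t$.
- In a *coin*, $y_t$ is uniform.
- In a *contest*, player 1 secretly chooses a sign $a_t$, player 2 secretly chooses a sign $b_t$, and a hidden fair coin selects one of the two as $y_t$.

A deterministic automaton reads $y_1,\dots,y_H$ and ends in a state $s$. The payoff is $f(s,k_1,k_2)$. The automaton and $f$ are given as tables. The *stake* is $F=\max\{1,\max|f|\}$, and the *size* is $H+F$ plus the length of the tables. The game is a *one-bit game* if $(\ell_1,\ell_2)=(1,0)$.

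We identify bits with signs when convenient. An automaton of size polynomial in $n$ can store $O(\log n)$ bits, all of them public. It never sees the signs chosen in a contest.

**Lemma 1.** *Let $x_t=2y_t-a_t$, $u_t=\mathbf 1[a_t\ne y_t]$, and $v_t=\mathbf 1[b_t\ne y_t]$. The following hold in a sequence of contests, and also with the players exchanged.*

1. *If either player uses a fresh uniform sign in contest $t$, then $\mathbb E[a_ty_t]=\mathbb E[b_ty_t]=1/2$ and $\mathbb E[x_t^2]=3$.*
2. *If $b$ is a uniform string, then given $(a,y)$ the signs $b_t$ are independent, with means $x_t/3$.*
3. *If $b$ is a uniform string, then the pairs $(u_t,v_t)$ are independent with law $D$. For a fixed type and pure strategy of player 1, $(a,y)$ is a function of $u$.*

*Proof.* We have $\Pr[y_t\mid a_t,b_t]=(2+y_ta_t+y_tb_t)/4$. Part 1 follows from $\mathbb E[a_tb_t]=0$ and $x_t^2=5-4a_ty_t$. For part 2, the likelihood of $b$ factors over $t$, and Bayes' rule gives the mean $y_t/(2+y_ta_t)=x_t/3$. For part 3, condition on the past and on $a_t$. The signs agree with probability $1/2$, and otherwise the coin decides which one differs from $y_t$. Finally, $a_t$ and $u_t$ determine $y_t$. ∎

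### 2.2 Refereed Game to Dealt Game Transformation

The dealt pairs let the players simulate the referee by secure two-party computation. The payoff circuit sees both players' secrets, so it can punish the first departure from the protocol.

**Lemma 2.** *A refereed game can be transformed, in time polynomial in its size and $1/\eta$, into a dealt game whose value differs by at most $\eta$.*

The proof uses standard techniques and appears in Appendix A.

### 2.3 Dealt Game to Contest Game Transformation

By Lemma 1, contests can replace the dealer. But the automaton neither sees $(u,v)$ nor remembers the conversation, so the players must report these to it. We keep the reports honest by giving each player rare *auditor* types. Each auditor bets heavily on one of the opponent's reports and imitates the regular type.

**Lemma 3.** *A dealt game can be transformed, in time polynomial in its size and $1/\eta$, into a contest game of polynomial size whose value differs by at most $\eta$.*

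The proof appears in Appendix B.

## 3 From Contest Games to One-Bit Games

The games produced so far have polynomially many types and polynomial stakes. We now reduce both.

We use the following hash functions on $N$-bit strings: choose $\xi,\zeta$ uniformly in $\mathbb F_{2^N}$, and let $h(a)$ be the first $\ell$ bits of $\xi a+\zeta$. The values at two distinct points are independent and uniform. The *leftover hash lemma* [7] says that if $a$ can be guessed from side information $Y$ with probability at most $g$, then $(h(a),h,Y)$ is within total variation distance $\frac12\sqrt{2^\ell g}$ of $(U,h,Y)$, where $U$ is independent and uniform.

### 3.1 Trading a Type for a Bit

One bit held by player 2 can stand in for the whole type of player 1.

**Lemma 4.** *Let $G$ be a contest game with stake $F$ in which player 1's type has $\ell$ bits. In time polynomial in its size and $1/\eta$, it can be transformed into a contest game in which player 1 has no type and player 2's type has one more bit. The value changes by at most $\eta$, and the new stake is $(2^{\ell+1}F/\eta)^{O(1)}$. The same holds with the players exchanged.*

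*Proof.* Call the new bit $\theta\in\{\pm1\}$. Let $N\ge\max\{\ell,1\}$ be least with $F\sqrt{2^\ell(3/4)^N}\le\eta$. The new game consists of $N$ contests, coins that choose $h$, the rounds of $G$, and $N$ moves in which player 1 reports a string $\hat a$. The automaton stores the $N$ outcomes $y$, together with $h$ and $\hat a$. With $\delta_t=9^{-t}$ and $\hat x_t=2y_t-\hat a_t$, define
$$S=\sum_{t=1}^N\delta_t\Big[\hat a_t\Big(\sum_{r<t}\delta_r\hat x_r+2\delta_ty_t-3\theta\Big)-\delta_t\Big]. \tag{1}$$
The payoff is $f(s,h(\hat a),k_2)+2F\cdot81^N S$. The bounds on time and stake follow from the choice of $N$.

*Player 1's guarantee.* He chooses $a$ uniformly, plays $G$ optimally as type $h(a)$, and reports $\hat a=a$. The sign $a_t$ is independent of $\theta$ and of the past, and $\mathbb E[2a_ty_t]=1$. Hence $\mathbb E[S]=0$.

Fix a type and a pure strategy of player 2. For either value of $b_t$,
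$$\sum_{y_t}\max_{a_t}\tfrac12\Pr[y_t\mid a_t,b_t]=\tfrac34 .$$
So after the contests she can guess $a$ with probability at most $(3/4)^N$. By the leftover hash lemma, replacing $h(a)$ by an independent uniform type changes $\mathbb E[f]$ by at most $\eta$. He therefore receives at least $\operatorname{val}(G)-\eta$.

*Player 2's guarantee.* She draws $b$ with probability $2^{-N}(1+\theta\sum_t\delta_tb_t)$. She then plays $G$ optimally, ignoring $\theta$, $b$, $y$, and $h$. The string $b$ is marginally uniform, and $\mathbb E[\theta\mid b]=\sum_t\delta_tb_t$.

Let $\mathcal V$ be the complete play and $k_2$, with $\theta$ and $b$ omitted. Lemma 1(2) gives $\mathbb E[3\theta\mid\mathcal V]=\sum_t\delta_tx_t$. Substituting in (1), with $d_t=\hat a_t-a_t$, yields
$$\mathbb E[S\mid\mathcal V]=-\sum_{t<r}\delta_t\delta_ra_tx_r+\sum_t\Big[\delta_t^2(\hat a_ta_t-1)-\delta_td_t\sum_{r>t}\delta_r(\hat a_r+x_r)\Big]. \tag{2}$$
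The first sum has mean zero, because $\mathbb E[a_tx_r]=\mathbb E[a_tb_r]=0$ for $t<r$. The bracket vanishes if $\hat a_t=a_t$. Otherwise it is at most $-2\delta_t^2+\delta_t\cdot2\cdot4\cdot\delta_t/8=-\delta_t^2$. Thus $\mathbb E[S]\le-81^{-N}\Pr[\hat a\ne a]$.

A false report raises $f$ by at most $2F$, so the expected payoff is at most $\mathbb E[f(s,h(a),k_2)]$. Here $h(a)$ is uniform, and $(a,y,h)$ is independent of $k_2$. Player 1 is therefore playing a mixed strategy of $G$, and receives at most $\operatorname{val}(G)$. ∎

### 3.2 Bounding the Stake

A large stake can be removed by playing many independent copies of a game and clipping the average payoff. Each copy needs a fresh hidden bit, however, and Lemma 4 pays exponentially for the bits it supplies. The next lemma supplies polynomially many bits from a constant number, with bounded payoffs. Let $\operatorname{clip}(z)=\min\{1,\max\{0,z\}\}$.

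**Lemma 5.** *For every fixed $\eta$ there is a constant $\ell$ with the following property. Any one-bit game $G$ can be transformed in polynomial time into a contest game with payoffs in $[0,1]$ and $(\ell_1,\ell_2)=(0,\ell)$, whose value is within $\eta$ of $\operatorname{clip}(\operatorname{val}(G))$.*

The proof, in Appendix C, rests on a surplus. A verifiable secret of $0.61N$ bits lets one player hold the other to the signs used in $N$ contests. Those signs yield a new verifiable secret of $0.65N$ bits. The players can therefore renew each other's secrets in turn. The surplus pays for the fresh bits and for authenticating what the automaton forgets.

Chaining the transformations gives our main result on zero-sum games.

**Theorem 1.** *For every fixed $\eta$ there is a constant $F$ such that any refereed game can be transformed in polynomial time into a one-bit game with stake at most $F$ whose value differs by at most $\eta$. Consequently, for some constant $\epsilon>0$, approximating within $\epsilon$ the value of a one-bit game with payoffs in $[0,1]$ is EXP-complete.*

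*Proof.* Use accuracy $\eta/6$ in each of six steps. Apply Lemmas 2 and 3. Apply Lemma 4 to remove player 1's type, and again to remove player 2's, which leaves a one-bit game. Apply Lemma 5. Clipping adds no error, since the original value lies in $[0,1]$. Finally, apply Lemma 4 to remove player 2's type. In this last step the type length and the stake are constants, so the new stake is a constant.

Hardness follows from the theorem of Feige and Kilian, after rescaling the payoffs to $[0,1]$. For membership, the tree has size $2^{O(H)}$, and zero-sum games of perfect recall can be solved in time polynomial in their trees [16]. ∎

One bit is the least possible. Without types, backward induction over the public states computes the value.

## 4 From One-Bit Games to Sequential Auctions

**Definition 4 (One-bit auction).** Two bidders compete for $H$ items, sold in order. For item $t$, bidder $i$ submits a sealed bid from a given nonempty set $B_{i,t}\subseteq\{0,1,2\}$. The higher bidder wins and pays that bid, and a fair coin breaks ties. Only the winner is announced. Bidder 1 privately knows a uniform sign $\theta$, and bidder 2 has no private information.

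An automaton, given as a table, reads the sequence of winners and ends in a state $s$. The bidders' values are nonnegative integers $V_1(s,\theta)$ and $V_2(s)$, the largest of which is $\bar V$. Utility is value minus payments.

Every item is sold, so each bidder's bundle determines $s$. Each value thus depends only on the bidder's own bundle and type.

A profile is an *$\epsilon$-Bayes-Nash equilibrium* if no deviation gains more than $\epsilon\bar V$ in expectation. It is an *$\epsilon$-perfect Bayesian equilibrium* ($\epsilon$-PBE) if, in addition, play from every information set is within $\epsilon\bar V$ of optimal under some belief, obtained by Bayes' rule where possible. This is the weak notion, so our lower bound also covers its refinements.

**Theorem 2.** *There is a constant $\epsilon>0$ for which the following problem is EXP-hard. Given a one-bit auction with $\bar V=O(H)$, output a number within $1/4$ of the probability that bidder 2 bids 2 on the first item in some $\epsilon$-PBE.*

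*Proof.* Fix a language in EXP. Apply Theorem 1 with $\eta=0.06$, and round payoffs to multiples of $0.01$. This gives a one-bit game whose value $g$ is at least $0.6$ on members and at most $0.4$ on non-members. Add a first move in which player 2 either *enters* this game or fixes the payoff at $1/2$. Call the result $G$, and let $F$ be a constant integer bound on its stake.

Consider a profile of $G$ from which no deviation gains more than $0.01$, and let $\pi$ be its probability of entry.

- If $g\ge0.6$, player 1 can obtain $0.5+0.1\pi$ by deviating, while player 2 can hold him to $0.5$. So $\pi\le0.2$.
- If $g\le0.4$, player 2 gains at least $0.1(1-\pi)$ by entering and best responding. So $\pi\ge0.9$.

Knowing $\pi$ within $1/4$ therefore decides membership.

We now sell one item per round of $G$, with $y_t=+1$ meaning that bidder 1 wins. In a move, the mover bids from $\{0,2\}$ and the other bids 1. In a coin, both bid 1. In a contest, both bid from $\{0,2\}$, where $a_t=+1$ means that bidder 1 bids 2 and $b_t=+1$ means that bidder 2 bids 0. Unequal signs are exactly ties, so outcomes and information are as in Definition 3. Let a first bid of 2 mean entry.

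Append a last move, in which bidder 1 reports a sign $\hat\theta$, and let $H$ count all the items. With $\Lambda=1000H$, set
$$V_1=\Lambda\big(F+f(s,\hat\theta)+5F\cdot\mathbf 1[\hat\theta=\theta]\big),\qquad V_2=\Lambda\big(F-f(s,\hat\theta)\big).$$
Take $\epsilon=1/(7000F)$ and measure utility in units of $\Lambda$. Then $\epsilon\bar V\le0.001$, and total payments are at most $0.002$.

Fix an $\epsilon$-PBE. At the last move, a false report costs bidder 1 at least $2F$, whatever he believes. So at each such information set he lies with probability at most $0.001/(2F)$. Lies thus change bidder 2's expected value by at most $0.001$, under any strategy of hers.

Let $U$ denote the expected payoff in $G$ when the last item is ignored. Bidder 1's utility is at most $6F+U$, and is at least $6F+U-0.002$ under any deviation that reports truthfully. Against his equilibrium strategy, bidder 2's utility always lies between $F-U-0.003$ and $F-U+0.001$. Hence no deviation in $G$ gains more than $0.005$, and the first bid decides membership. ∎

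By the time hierarchy theorem, there is a constant $c>0$ such that no deterministic algorithm solves this problem in time $2^{n^c}$ on inputs of length $n$. A randomized polynomial-time algorithm, whether based on reinforcement learning or not, would imply EXP = BPP.

We used perfection only at the last item. If bidder 2's value may depend on $\theta$, that item can be dropped, and the theorem holds for $\epsilon$-Bayes-Nash equilibria.

## 5 Announcing the Price

The hardness in Theorem 1 disappears if the seller says slightly more. Interpret the signs in a contest as bids, as in Section 4. The following proof discretizes the classical recursion on vector payoffs (see [1]).

**Theorem 3.** *If the winning bid is also announced, the value of a one-bit game can be approximated within $\eta$ in time polynomial in its size and $1/\eta$.*

*Proof.* Bidder 1 wins at price $p$ with probability
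$$\mathbf 1[\mathrm{bid}_1=p]\cdot\big(\mathbf 1[\mathrm{bid}_2<p]+\tfrac12\mathbf 1[\mathrm{bid}_2=p]\big),$$
and symmetrically for bidder 2. So each round has at most four announcements $o$, and each has a probability of the form $\phi_o(a)\psi_o(b)$.

Include the round number in the state. Let $W_s$ be the set of vectors $w\in[-F,F]^2$ such that some strategy of player 2, from state $s$, holds each type $\theta$ to at most $w_\theta$. At terminal states this means $w_\theta\ge f(s,\theta)$. At other states, $w\in W_s$ if and only if there are a mixed action $\beta$ and vectors $w^o\in W_{s(o)}$ with
$$w_\theta\ge\sum_o\phi_o(a)\Big(\sum_b\beta(b)\psi_o(b)\Big)w^o_\theta\qquad\text{for all }a,\theta, \tag{3}$$
where $s(o)$ is the next state. Sufficiency is immediate. For necessity, the law of $b$ given $(a,o)$ is proportional to $\beta(b)\psi_o(b)$. So player 2's continuation after $o$ is a mixed strategy that does not depend on $a$. Take $w^o$ to be the best-response values against it.

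Let $n=\lceil(3H+1)F/\eta\rceil$. Run recursion (3) by enumeration, with vectors restricted to a grid of mesh $F/n$ and probabilities to multiples of $1/n$. Every vector found lies in $W_s$. In each round, rounding $\beta$ costs at most $2F/n$, and rounding $w$ upward costs at most $F/n$. By induction, each $w$ in the initial set has a computed vector that is at most $w+(\eta,\eta)$. The value is the minimum of $(w_++w_-)/2$ over that set. ∎

## 6 Related Work

Greenwald et al. [13, 14] and Pieroth et al. [19] compute equilibria of sequential auctions by reinforcement learning. Thoma et al. [24] use dynamic programming over public beliefs, under assumptions that keep beliefs independent and common. Tang et al. [23] show that equilibria based on common beliefs may fail to exist in dynamic games. Theorem 2 is an obstruction to every algorithm, whatever state it keeps.

Known hardness results for auctions use rich private information. They include PPAD-hardness for single first-price auctions with subjective [10] or correlated [5] priors, and PP-hardness for simultaneous Bayesian auctions [4]. These results rule out efficient algorithms only under unproved complexity assumptions.

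For partially observable stochastic games, Liu and Zhang [18] prove PSPACE-hardness even with information sharing, using hidden state spaces that grow with the input. The closest results to Theorem 1 are that of Feige and Kilian [8], from which we reduce, and the study of finite-state verifiers by Feige and Shamir [9]. In both, the referee has private coins, private channels, and a changing hidden state. Gensbittel et al. [11] show that zero-sum games with two states of nature can be sensitive to beliefs of arbitrarily high order. There, nature supplies the information structure, whereas here the players must be induced to build it. We know of no earlier EXP-hardness of approximation with public signals and a static hidden state of constant size.

We borrow several tools. Lemma 2 combines Kilian's observation that AND-like primitives yield oblivious transfer [15] with the protocols of Goldreich et al. [12] and Beaver [2]. Our audits draw on quadratic scoring [3], secret spot checks of a computation [22], and Rahman's use of secret deviations to test a monitor [21]. Appendix C adapts commitment over noisy channels [6], and uses one-time signatures [17], message authentication [25], cut-and-choose, and the method of conditional expectations [20]. The new difficulty is that our adjudicator has no secrets, has logarithmic memory, and never sees the actions it must verify.

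## 7 Conclusion

We have shown that long sequential auctions can be intractable with private values, an explicit public state, and a single private bit. The underlying zero-sum games are as hard as arbitrary refereed games, even at constant accuracy, and announcing the price makes their values easy to approximate.

These are worst-case results. The valuations we construct are not monotone, the admissible bids vary by bidder and item, and the constant $\epsilon$ is extremely small. We do not know whether hardness persists for identical items with decreasing marginal values.

## A Proof of Lemma 2

**Tickets.** Divide the dealt pairs into groups of four, indexed by $\{0,1\}^2$. Player 1 accepts a group if his ones are exactly at $(0,g_1\oplus1)$ and $(1,\alpha\oplus g_1\oplus1)$, for some bits $\alpha,g_1$. Player 2 accepts if she has a single one, whose position we call $(\beta,g_2)$. Both announce their decisions. A group accepted by both is a *ticket*.

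The two players' ones are disjoint exactly when $g_1\oplus g_2=\alpha\beta$. Each of these eight cases has probability $1/128$, and the other cases are impossible. So a group is a ticket with probability $1/16$. Given the announcements, tickets are independent and uniform subject to this equation. In particular, $\beta$ is uniform given player 1's part, and $\alpha$ is uniform given player 2's. Deal enough groups that the protocol below runs short with probability at most $\eta$.

**Protocol.** Write the referee's circuit with XOR, NOT, and AND gates. Each wire is represented as the XOR of two shares, one per player. Each ticket is used once.

- For a random bit, the shares are the $\alpha$ and $\beta$ of a ticket.
- To submit a bit, player 1 announces any bit $d$. The shares are $d\oplus\alpha$ and $0$, for a fresh ticket. Player 2 submits symmetrically.
- XOR and NOT gates are evaluated locally.
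- To multiply his bit $p$ by her bit $q$, they announce $d=p\oplus\alpha$ and $e=q\oplus\beta$. Then $pe\oplus g_1$ and $d\beta\oplus g_2$ are shares of $pq$. An AND gate needs two such products, plus local ones.
- To deliver a reply, the player who is not its recipient announces their share.

Every announcement other than a submission is prescribed by the speaker's view. The payoff circuit checks them all, and the first player to deviate loses. If nobody deviates, the payoff is the simulated payoff, or $0$ if tickets ran short.

**Analysis.** Let player 2 follow the protocol and choose her submissions by an optimal strategy of the refereed game. A deviation gives player 1 the worst payoff, so we may assume that he also follows the protocol. Condition on there being enough tickets.

At each step, the $\beta$ of the next ticket is uniform and independent of both his view and the simulated history. So each of her masked announcements is a fresh uniform bit, independent of both, and so is each random bit of the referee. Her share of a reply to him is determined by that reply and his own share. He could therefore generate his entire view inside the refereed game, from his replies and private randomness. His conditional expected payoff is at most its value. The argument for player 1's guarantee is symmetric, and the conditioning costs at most $\eta$. ∎

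## B Proof of Lemma 3

### B.1 The Game

Write the payoff circuit with NAND gates. The contest game has four phases.

1. There are $T$ contests, which define $u$ and $v$ as in Lemma 1.
2. The conversation is held, using moves.
3. For each $t$, player 1 reports $\hat x_t$ and player 2 reports $\hat x'_t$, both in $\{\pm1,\pm3\}$. The true values are $x_t=2y_t-a_t$ and $x'_t=2y_t-b_t$. Put $\hat u_t=\mathbf 1[|\hat x_t|=3]$ and $\hat v_t=\mathbf 1[|\hat x'_t|=3]$.
4. For each gate in topological order, player 1 announces its two inputs, and the automaton computes its output. The last output is called $\mathrm{out}$.

Let $\hat z_j$ be the $j$th announcement of phase 4. Let $z_j$ be the bit it should repeat: a conversation bit, some $\hat u_t$ or $\hat v_t$, or an earlier computed output. Immediately after $z_j$ is determined, insert a move in which player 2 may *waive* $j$. Only her first waiver counts, and the automaton stores its index.

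Player 1 *lies* if some $\hat x_t\ne x_t$ or some $\hat z_j\ne z_j$. Player 2 lies if some $\hat x'_t\ne x'_t$. If nobody lies, $\mathrm{out}$ is the payoff of the dealt game.

Player 2 has *sign audits* $(t,c)$, for $c=\pm1$, and *copy audits* $(j,e)$, for $e\in\{0,1\}$. Their scores are
$$Z_{t,c}=6c\hat x_t-\hat x_t^2-12cy_t+3,\qquad Z_{j,e}=\mathbf 1[j\text{ not waived}]\big(\mathbf 1[\hat z_j=e]-\mathbf 1[z_j=e]\big).$$
Player 1 has sign audits only. Their scores $Z'_{t,c}$ use $\hat x'_t$ in place of $\hat x_t$. All scores are at most $42$ in absolute value.

Let $J$ bound the number of audits per player, and let $p=2^{-\ell}$ be the largest power of two with $43J^2p\le\eta$. Give each player an $\ell$-bit type, and assign one type to each of that player's audits. The remaining types are *regular* and have score zero. The payoff is
$$\mathrm{out}+(Z_{k_2}-Z'_{k_1})/p. \tag{4}$$
Its expectation is
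$$\mathbb E[\mathrm{out}]+\sum_k\mathbb E[Z_k\mid k_2=k]-\sum_k\mathbb E[Z'_k\mid k_1=k], \tag{5}$$
where the sums range over audits.

### B.2 The Guarantees

We prescribe a strategy for each player.

- A regular type chooses uniform signs, converses by an optimal strategy of the dealt game, never lies, and never waives.
- A sign auditor $(t,c)$ uses the sign $c$ in contest $t$. It also draws an independent uniform *pretended* sign, and otherwise acts as a regular type who had used that sign.
- A copy auditor $(j,e)$ acts as a regular type, except that she waives $j$ if $z_j\ne e$.

*Audits of a regular type have mean zero.* Let player 1 be regular and player 2 arbitrary. Copy scores vanish. Also $Z_{t,c}=-6ca_t+3-x_t^2$, which has mean zero by Lemma 1(1). The same holds for $Z'$ when player 2 is regular.

*Audits charge for lies.* Let player 2 follow her prescribed strategy and player 1 be arbitrary. Write $\Pr_0$ for probability given that she is regular. The copy auditor $(j,e)$ behaves as a regular type unless $z_j\ne e$, in which case her score is zero. Her expected score is therefore $-\Pr_0[z_j=e,\ \hat z_j\ne e]$.

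Next, condition on her type being one of $(t,+1)$ and $(t,-1)$. Then $c$ is uniform, and it affects the rest of the play only through $y_t$. So $\mathbb E[c\mid a_t,y_t,\hat x_t]=x_t/3$. Using $\mathbb E[cy_t]=1/2$ and $\mathbb E[x_t^2]=3$, we obtain
$$\mathbb E[Z_{t,c}]=\mathbb E[2x_t\hat x_t-\hat x_t^2]-3=-\mathbb E[(\hat x_t-x_t)^2].$$
With probability $1/2$ the pretended sign equals $c$, and given this, the play has its regular distribution. So the last expression is at most $-2\Pr_0[\hat x_t\ne x_t]$. Summing over all her audits gives
$$\sum_k\mathbb E[Z_k\mid k_2=k]\le-{\Pr}_0[\text{player 1 lies}]. \tag{6}$$

By Lemma 1(3), against her regular type, player 1's behavior in phases 1 and 2 amounts to a mixed strategy of the dealt game. Writing $g$ for the value of that game,
$$\mathbb E[\mathrm{out}]\le g+{\Pr}_0[\text{player 1 lies}]+Jp.$$
Each term in the last sum of (5) is at most $42Jp$ in absolute value, since it vanishes given that she is regular. Together with (6), this bounds (5) by $g+43J^2p\le g+\eta$.

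Exchanging the players, and omitting the copy audits from (6), shows that player 1's prescribed strategy guarantees $g-\eta$.

### B.3 Paying at the End

Payoff (4) has the form $\sum_{t=1}^H r(s_t,k_1,k_2)$, where the state $s_t$ holds the round number, the waived index, and a constant number of recent bits. We must turn it into a terminal payoff.

Choose a power of two $q\in(\frac1{4H},\frac1{2H}]$. After each round, insert coins that with probability $q$ overwrite a register with $s_t$. If the register finally holds $s_t$, pay
$$r(s_t,k_1,k_2)\big/\big(q(1-q)^{H-t}\big).$$
If it is empty, pay zero.

The event that the last overwrite follows round $t$ has probability $q(1-q)^{H-t}\ge1/(8H)$, and is independent of $(s_t,k_1,k_2)$. So under every strategy pair, this payoff has the same expectation as (4). Under (4), the new coins do not change the value, because either player can ignore them. The size remains polynomial. ∎

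## C Proof of Lemma 5

### C.1 Proof Plan

We create *levels* of secret strings, called *tokens*, which the players own alternately. Each level serves three purposes:

- It holds the other player to the tokens of the next level.
- It signs the public record of that next level, which the automaton then forgets.
- If player 1 owns it, it provides the bit for one copy of $G$.

A disagreement about one level is either settled or replaced by a disagreement about the level before. Level 0 is player 2's type, which the payoff function can check directly.

Round the payoffs of $G$ to multiples of $\eta/4$. Let $F$ and $g$ be the resulting stake and value. Let $M$ be the least power of two that is at least $4/\eta$, and set
$$R=\lceil(4F/\eta)^2\rceil,\qquad L=20(2M+1),\qquad\gamma=10^{-4},$$
$$m_j=200K\big(100+\lceil\log_2(j+1)\rceil\big),\qquad N_j=Lm_j\qquad(0\le j\le2R).$$
The integer $K$ depends only on $\eta$ and is chosen in Section C.5. Thus $N_j=O(\log R)$. Call a quantity *small at level $j$* if it is $O(L)\,2^{-\Omega(m_j)}$, with absolute implied constants.

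Level $j$ has $L$ tokens of $0.65m_j$ bits each. They are $M$ *keys*, $M$ *receipts*, one *spare*, and $0.95L$ others, which together form the *seed* $w_j$. Player 1 owns the odd levels and player 2 the even ones. Since $m_j\le1.01m_{j-1}$, the seed $w_{j-1}$ has at least $0.61N_j$ bits.

### C.2 Stretching a Seed

Fix $j\ge1$ and write $m=m_j$ and $N=N_j$. Consider $N$ contests, divided into $L$ blocks of length $m$. Contests are symmetric, so we write $a$ for the signs of the owner of level $j$ and $b$ for those of the other player.

A string $\hat a$ of $m$ signs is *far* in block $i$ if it differs from that block of $a$ in more than $\gamma m$ places. It *passes* in block $i$ against $b$ if
$$\sum_{t\in\text{block }i}\hat a_t(2y_t-3b_t)\ge(1-\gamma)m. \tag{7}$$

**Lemma 6.** *In time $2^{O(N)}$ one can compute a map $C_j$ from seeds of level $j-1$ to $\{\pm1\}^N$ with the following property. Let $b=C_j(w)$ for a uniform seed $w$. Let each $a_t$ be a function of $y_1,\dots,y_{t-1}$, and let $\hat a$ be a function of $y$. Then, for each $i$, the probability that $\hat a$ is far and passes in block $i$ is $O(2^{-\Omega(m)})$.*

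*Proof.* First suppose that $b$ is uniform. By Lemma 1(2), given $(a,y)$ the terms of (7) are independent with means $\hat a_ta_t$. For a far string these means sum to less than $(1-2\gamma)m$. By Hoeffding's inequality, the string passes with probability at most $e^{-\gamma^2m/18}$.

Now let $P(y\mid a,b)=\prod_t\Pr[y_t\mid a_t,b_t]$, and let
$$\mu(a,y)=\max_bP(y\mid a,b)=2^{-|\{t:\,a_t\ne y_t\}|}.$$
For each tuple $(a,y,i,\hat a)$, define the function
$$\rho(b)=P(y\mid a,b)\,\mathbf 1[\hat a\text{ passes in block }i\text{ against }b]\,/\,\mu(a,y).$$
There are at most $8^N$ such functions, all with values in $[0,1]$. Let $\bar\rho$ be the mean of $\rho$ over uniform $b$.

Choose the values of $C_j$ one at a time. After $n$ choices $b^1,\dots,b^n$, consider the potential
$$\sum_\rho2^{\rho(b^1)+\dots+\rho(b^n)}(1+\bar\rho)^{-n}.$$
Since $2^z\le1+z$ on $[0,1]$, a uniform next choice does not increase it in expectation. Enumeration therefore finds a choice that does not increase it. Computing with $O(N)$ bits of relative precision loses at most a factor of two overall, so the final potential is at most $16^N$. Taking logarithms gives, for every $\rho$,
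$$\mathbb E_w[\rho(C_j(w))]\le2\bar\rho+4N\,2^{-0.61N}.$$

Multiply by $\mu(a,y)$ and sum over those $y$ for which $\hat a$ is far. For any adaptive choice of $a$, we have $\sum_y\mu(a,y)=(3/2)^N\le2^{0.59N}$. So the probability in question is at most $2e^{-\gamma^2m/18}+4N\,2^{-0.02N}$. ∎

### C.3 The Game

**Main line.** For $j=1,\dots,2R$, let $A$ be the owner of level $j$ and $B$ the owner of level $j-1$. The following steps take place.

1. *Create.* There are $N_j$ contests. Player $A$ is asked to use uniform signs, and $B$ to use $C_j(w_{j-1})$. Coins then choose a hash $h$ from $m_j$ bits to $0.67m_j$ bits. The hash of block $i$ of $A$'s signs is split into a *check* of $0.02m_j$ bits and token $i$. Player $A$ announces $L$ checks. The *record* $\tau_j$ consists of the contest outcomes, $h$, and the announced checks.
2. *Sign.* Player $B$ announces a tag of $\tau_j$ for each of the $M$ keys of level $j-1$. Coins choose $r\in\{1,\dots,M\}$. Player $B$ opens every key except key $r$, and loses if an accepted key does not produce its announced tag. Then $B$ opens receipt $r$ of level $j-1$.
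3. *Play.* If $j$ is odd, a coin is tossed, a copy of $G$ is played, and player 1 opens the spare of level $j$. The copy is scored with $\theta$ equal to the product of the coin and the first sign of the opened spare.

To define tags, view a key as a pair $(\kappa_1,\kappa_2)$ of elements of a binary field. Split the record into field elements $\tau_{j,1},\dots,\tau_{j,d}$, where $d=O(L)$. The tag is $\kappa_2+\sum_{e=1}^d\tau_{j,e}\kappa_1^e$.

If the main line finishes, the payoff is the clipped average of the $R$ scores. Winning and losing mean receiving one's best and worst payoff in $[0,1]$.

**Openings.** To open token $i$ of level $j\ge1$, its owner announces a string $\hat a$ and a value $\hat k$. The opening is *valid* for a record and a seed $w$ if both of the following hold:

- $h(\hat a)$ consists of check $i$ followed by $\hat k$.
- $\hat a$ passes in block $i$ against $C_j(w)$.

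The other player may *challenge* the opening. If there is no challenge, the automaton accepts $\hat k$ without testing validity.

An opening at level 0 is just a value, and cannot be challenged. The automaton stores all these values. If any disagrees with player 2's type, she loses, whatever else happens.

**Disputes.** A challenge at level $j\ge1$ abandons whatever was in progress and starts a dispute at level $j$. With $A$ and $B$ as above:

1. Player $A$ presents a record $\hat\tau$, an index $\hat r$, a tag, and a receipt value.
2. Player $B$ opens receipt $\hat r$, key $\hat r$, and the seed tokens, all of level $j-1$. A challenge to any of these starts a dispute at level $j-1$.
3. If there is no challenge, the game is decided. Player $A$ wins if the opened receipt equals the presented value, the opened key produces the presented tag on $\hat\tau$, and the disputed opening is valid for $\hat\tau$ and the opened seed. Otherwise $B$ wins.

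Disputes move strictly downward, so each token is opened at most twice. To fix the schedule, follow the main line with one dispute segment per level, in decreasing order, and let the automaton ignore rounds that are not in use.

The automaton needs the round number, a state of $G$, the running score, the level-0 openings, and $O(N_{2R})$ bits for the current step or dispute. For fixed $\eta$, the game therefore has polynomial size and can be built in polynomial time.

### C.4 The Guarantees

Let $P$ be either player, and let the opponent $Q$ use an arbitrary pure strategy. We prescribe the following strategy for $P$:

- Follow the instructions above, and open tokens truthfully.
- Play each copy of $G$ optimally, with fresh randomness.
- Challenge exactly those openings that are invalid for the true record and $P$'s true seed.
- When challenged, present the true record, the index $r$, tag $r$, and the receipt value that $Q$ opened.

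**$P$'s tokens are hidden.** Consider a level $j\ge1$ owned by $P$, and condition on everything before it. By Lemma 1(3), the blocks of $P$'s signs are independent given $Q$'s view of the contests. Under $D$, the entropy of one coordinate given the other is $\frac34H_2(\frac13)>0.688$, where $H_2$ is binary entropy.

By Hoeffding's inequality, except with probability $2^{-\Omega(m_j)}$, the realized block has conditional probability at most $2^{-0.68m_j}$. If we replace the block by a uniform string on the exceptional event, it can be guessed with probability at most $2\cdot2^{-0.68m_j}$. Apply the leftover hash lemma to each block. The $L$ hash values are then jointly uniform and independent of $h$ and $Q$'s view, up to a distance that is small at level $j$.

Define an *ideal experiment* in which these hash values are drawn uniformly and independently. Each block is then drawn from its conditional law given its hash value and $Q$'s view, or arbitrarily if that law is undefined. The total variation distance between the real and ideal experiments is at most a sum of small terms, one per level. In the ideal experiment, $P$'s tokens are independent and uniform, and a token affects the play only when it is used or opened.

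**$Q$'s tokens are bound.** Consider a level $j\ge1$ owned by $Q$, just after the checks are announced. If exactly one string that is not far in block $i$ has the announced check, call the rest of its hash the *bound value* of token $i$. Otherwise let the bound value be zero. At level 0, the bound values are given by the type.

There are five kinds of bad event.

1. *At a level of $Q$, two distinct strings that are not far in some block have the same check.* There are at most $2^{H_2(\gamma)m_j}\le2^{0.002m_j}$ such strings per block, and they are determined before $h$ is chosen. The probability is at most $L\,2^{(0.004-0.02)m_j}$, which is small.

2. *At a level $j$ of $Q$, some valid opening uses a far string.* Work in the ideal experiment, and consider the modified run in which $P$ never challenges at level $j$. Every level-$j$ opening of the original run also occurs in this run, since none follows a challenge at that level. In the modified run, the seed $w_{j-1}$ is never opened, and it affects the play only through the outcomes of the level-$j$ contests. Fix all randomness except this seed and the hidden coins of those contests. Lemma 6 then applies to each of the at most $2L$ openings, so the probability is small.

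3. *At a level $j$ of $P$, some true block fails (7) against $C_j(w)$, where $w$ is $Q$'s bound seed.* This seed is determined before the contests. So each term of (7) has conditional mean $1$, whatever signs $Q$ actually uses. By Azuma's inequality, the probability is small.

4. *In a dispute at a level $j$ of $Q$, a record $\hat\tau\ne\tau_j$ is presented with a correct receipt and tag.* Work in the ideal experiment. If $\hat r\ne r$, then $Q$ has guessed a uniform receipt that has not affected the play. If $\hat r=r$, the key has affected the play only through one tag, so $\kappa_1$ is still uniform. A correct tag on $\hat\tau$ makes $\kappa_1$ a root of a nonzero polynomial of degree $O(L)$ determined by $Q$'s view. The probability is small.

5. *At the first signing in which $Q$ announces a tag that is wrong for its bound key, $r$ is the least index of a wrong tag.* This has probability at most $1/M$ over the whole game.

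**Lemma 7.** *If no bad event occurs, then either $P$ wins, or the main line finishes and every token opened by $Q$ has its bound value.*

*Proof.* If $Q$ opens a level-0 token falsely, $P$ wins, so suppose not. Every other opening that $P$ accepts is valid. Since events 1 and 2 do not occur, it has the bound value.

Since event 5 does not occur, a signing with a wrong tag by $Q$ cannot be completed. Indeed, $Q$ must open the corresponding key, and then either is challenged or loses. So every completed signing has correct tags. Moreover, no token of a level $j\ge1$ is opened before the signing of $\tau_j$ is complete.

Player $P$ never fails a tag check, so it remains to show that $P$ wins if there is a dispute. Consider the last dispute, in which no opening is challenged.

Suppose that the disputed opening is $P$'s. Then $Q$ has opened bound values. So $P$'s receipt and tag are correct, and $P$'s opening is valid because event 3 does not occur.

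Suppose that the disputed opening is $Q$'s. It is invalid for the true record and the true seed, which $P$ has opened. Since event 4 does not occur, any other record fails the receipt check or the tag check. In both cases $P$ wins. ∎

### C.5 Choosing Parameters

Let $X_n$ be the score of copy $n$, computed from the true spare if $P$ is player 1 and from the bound spare if $P$ is player 2. If the copy is never played, let $X_n=g$. Let $\bar X$ be the average of the $R$ scores. By Lemma 7, outside the bad events the payoff is at least as good for $P$ as $\operatorname{clip}(\bar X)$.

Work in the ideal experiment. If $P$ is player 1, each copy's $\theta$ is uniform and independent of his opponent's view and of the earlier scores. So $\mathbb E[X_n\mid X_1,\dots,X_{n-1}]\ge g$.

If $P$ is player 2, the bound spare is fixed before the coin is tossed. So $\theta$ is uniform given the past, and her play in the copy ignores the coin. Thus $\mathbb E[X_n\mid X_1,\dots,X_{n-1}]\le g$.

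In either case, the deviations of the $X_n$ from these conditional means are uncorrelated and have variance at most $F^2$. Their average has expected absolute value at most $F/\sqrt R\le\eta/4$. Clipping is monotone and 1-Lipschitz, so $\mathbb E[\operatorname{clip}(\bar X)]$ is worse for $P$ than $\operatorname{clip}(g)$ by at most $\eta/4$.

Rounding the payoffs cost at most $\eta/4$, and event 5 costs at most $1/M\le\eta/4$. The remaining errors come from events 1–4 and from passing between the real and ideal experiments. For an absolute constant $c>0$, they total at most
$$O(L)\sum_{j\ge1}2^{-cm_j}\le O(L)\sum_{j\ge1}(j+1)^{-200cK}.$$
Choose $K$, depending only on $\eta$, so that this is at most $\eta/4$. Each player then guarantees $\operatorname{clip}(\operatorname{val}(G))$ up to $\eta$. Player 2's type has $\ell=0.65Lm_0$ bits, which is a constant. ∎
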